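# Nonlinear Widths of Convex Classes Are Determined Neither by Odd Spheres nor by Sections of Prescribed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limiting embeddings of Besov and Lizorkin-Triebel spaces are not compact, but they admit nonlinear approximation at a polynomial rate. We ask how to recognize the bounded convex symmetric classes that can be approximated with $m$ continuously chosen parameters. The standard lower bounds for the corresponding manifold widths use finite-dimensional sections and the Borsuk-Ulam theorem. We prove that both can fail completely. Given $1<p<\infty$ and an arbitrarily fast growing function $F$, we construct a class in the unit ball of $\ell_p$ all of whose manifold widths equal $1$. Nevertheless, every section of dimension at most $F(m)$ has $m$-th manifold width $O(m^{-1+1/p})$, and every odd continuous image of the $m$-sphere in the class comes within $O(m^{-1+1/p})$ of the origin. In the uniform norm the two rates can be made $1/m$, with manifold widths at least $1/2$. For $L_p[0,1]$, $1\le p\le\infty$, it follows that a decay rate for these two quantities guarantees continuous approximability only if it already forces compactness.

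## 1 Introduction

Let $X$ be a real Banach space. By a *class* we mean a nonempty, closed, bounded, convex and symmetric set $K\subset X$. The typical example is the unit ball of a smoothness space embedded into $X$. The manifold widths of DeVore, Howard and Micchelli [4] are

$$\delta_m(K):=\inf_{a,M}\ \sup_{f\in K}\|f-M(a(f))\|_X,\qquad m\in\mathbb N, \tag{1}$$

where the encoder $a:K\to\mathbb R^m$ and the decoder $M:\mathbb R^m\to X$ are continuous. We use (1) for arbitrary bounded sets as well.

Hansen and Sickel [10] determined the widths of best $m$-term wavelet approximation for the limiting embeddings of Besov and Lizorkin-Triebel spaces. For Lizorkin-Triebel spaces with $p_0<p_1<\infty$ the order is $m^{-1/p_0+1/p_1}$. They point out in their Remark 2 that these embeddings are not compact, so that approximation, Kolmogorov and entropy numbers cannot reflect this decay. The widths (1) can, see Lemma 1 below. One is therefore led to ask what takes the place of compactness: which property of a class decides whether $\delta_m(K)\to0$?

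The existing lower bounds suggest two answers. The first is that $K$ should contain no large high-dimensional sphere. The Bernstein width $b_m(K)$ is the supremum of the radii of the $(m+1)$-dimensional balls, centred at the origin, which lie in $K$. Siegel's sphere embedding width [14] is the nonlinear version

$$s_m(K):=\sup\Big\{\min_{z\in\mathbb S^m}\|c(z)\|_X:\quad c:\mathbb S^m\to K\ \text{continuous and odd}\Big\}. \tag{2}$$

The second answer is that the finite-dimensional parts of $K$ should be well approximable. For a nondecreasing function $F:\mathbb N\to\mathbb N$ with $F(m)\ge m+1$ we put

$$\delta^F_m(K):=\sup\big\{\delta_m(K\cap E):\quad E\subset X\ \text{a subspace},\ \dim E\le F(m)\big\}. \tag{3}$$

The Borsuk-Ulam theorem gives

$$b_m(K)\le s_m(K)\le\delta_m(K),\qquad b_m(K)\le\delta_m^F(K)\le\delta_m(K). \tag{4}$$

There is good evidence for both answers. Bernstein widths give the right order for many Besov classes, see [4, 5]. Siegel [14] showed that for others they are too small, by a factor of up to $m^{1/2}$. He also showed that odd spheres in sections of dimension $O(m)$ restore the right order for all Sobolev and Besov balls on a cube, with parameters in $[1,\infty]$, that are compact in $L_p$. Entropy numbers, which govern the Lipschitz stable version of (1) in Hilbert spaces [3], are determined up to a factor $2$ by subsets with $2^m+1$ elements. We know of no earlier class for which $s_m$ and $\delta_m$ have different orders, or for which sections of exponential dimension miss the order of $\delta_m$.

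We shall prove that both answers are wrong, for one and the same class and for every choice of $F$. In $L_p$ this happens at the fastest rate that a non-compact class can have. For $2\le p<\infty$ that is the rate $m^{-1+1/p}$ found in [10] for $p_0=1$.

The class is the absolutely convex hull of vectors which describe a point of a polyhedron at many widely separated scales. A set of such vectors of controlled size behaves like the set of leaves of a tree, and this permits continuous $m$-term approximation. The polyhedron as a whole carries a high-dimensional homology class modulo $3$, which obstructs every continuous encoder. The Borsuk-Ulam theorem works modulo $2$ and does not detect this class: along any odd sphere we can construct a continuous *multivalued* $m$-term approximation with an odd number of values.

Section 2 contains the main results and comments on them. Two supplements are given in Section 3. The proofs are in Section 4. There Subsections 4.2 and 4.3 describe the construction, and Subsection 4.5 contains the main estimate.

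### Notation

We write $p'=p/(p-1)$. The symbols $\|\cdot\|_p$ and $B_p$ denote the norm and the closed unit ball of $\ell_p$, and $(e_i)_i$ is its canonical basis. The Euclidean norm is $|\cdot|$. The field with $q$ elements is $\mathbb F_q$. Simplicial complexes are finite and lie in some Euclidean space, simplices are closed, and $P^{(1)}$ is the $1$-skeleton of $P$. The letter $C$ denotes absolute constants, and $\asymp$ means two-sided estimates with constants independent of $m$. The function $F$ is always as in (3).

## 2 The asymptotic behaviour of the widths of non-compact classes

### 2.1 The limiting embedding and the critical rate

We begin with two simple facts. A wavelet isomorphism turns the limiting embedding $\dot B^{d(1-1/p)}_{1,1}(\mathbb R^d)\hookrightarrow\dot B^0_{p,p}(\mathbb R^d)$ into $\ell_1\hookrightarrow\ell_p$, see [10, Section 4]. Here all the widths agree.

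**Lemma 1.** *Let $1<p<\infty$. For the class $K=B_1$ in $\ell_p$ we have*

$$b_m(K)\asymp s_m(K)\asymp\delta^F_m(K)\asymp\delta_m(K)\asymp m^{-1/p'},\qquad m\in\mathbb N.$$

Lack of compactness limits the decay of all four quantities.

**Lemma 2.** *Let $X$ have cotype $q$, $2\le q\le\infty$, where $q=\infty$ means no restriction. For every non-compact class $K\subset X$ there is $c>0$ such that $b_m(K)\ge c\,m^{-1+1/q}$ for all $m$.*

### 2.2 Classes in $\ell_p$

Our main result is the following.

**Theorem 1.** *Let $1<p<\infty$ and let $F$ be given. There is a class $K\subset B_p$ such that the following holds for all $m\in\mathbb N$.*

(i) $\delta_m(K)=1$.

(ii) $(m+1)^{-1/p'}\le b_m(K)\le s_m(K)\le C\,m^{-1/p'}$.

(iii) *Let $Q:\ell_p\to X$ be a linear contraction into a Banach space, and let $K'\subset Q(K)$ span a space of dimension at most $F(m)$. Then $\delta_m(K')\le C\,m^{-1/p'}$. In particular, $\delta_m^F(K)\asymp m^{-1/p'}$.*

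*The constant $C$ depends neither on $p$ nor on $F$.*

**Remark 1.** (i) The three lower bounds in (4) have the same order for $K$ as for the limiting embedding in Lemma 1. Yet on $K$ no continuous method has a smaller worst case error than the zero method.

(ii) Part (i) remains true for discontinuous decoders.

(iii) Part (iii) covers sections, contractive projections, and quotients of sections. The class depends on $F$, which may grow faster than any tower of exponentials.

(iv) Part (ii) concerns odd maps from spheres into $K$. We do not know whether the analogous bound holds for the widths defined by the Krasnoselskii genus, that is, by odd maps into spheres.

### 2.3 Classes in the uniform norm

In the uniform norm the gap is larger. It also occurs for balls of Hilbert spaces.

**Theorem 2.** *Let $F$ be given. There are classes $K_1\subset K_2$ in the unit ball of $C[0,1]$ such that $\delta_m(K_2)\ge\delta_m(K_1)\ge1/2$ for all $m$, and*

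$$b_m(K_1)\asymp s_m(K_1)\asymp\delta_m^F(K_1)\asymp m^{-1}, \tag{5}$$

$$b_m(K_2)\asymp s_m(K_2)\asymp\delta_m^F(K_2)\asymp m^{-1/2}. \tag{6}$$

*The class $K_2$ is the unit ball of a Hilbert space of continuous functions.*

**Remark 2.** (i) For $K_1$ the quotient $\delta_m/b_m$ has order $m$, compared with $m^{1/2}$ in [14]. A factor of order $m$ is also what Ullrich's general comparison between $s$-numbers [17] allows. Here the whole factor lies between $s_m$ and $\delta_m$.

(ii) Formula (6) gives a finitely strictly singular operator on a Hilbert space whose manifold widths do not tend to zero.

### 2.4 An extremal property of the critical rate

Combining these results, we find exactly which rates guarantee continuous approximability in $L_p$.

**Theorem 3.** *Let $1\le p\le\infty$ and $\kappa:=1-1/\max(2,p)$. Let $F$ be given and let $(\omega_m)_m$ be a sequence of positive numbers. The following are equivalent.*

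(a) *Every class $K\subset L_p[0,1]$ with $s_m(K)+\delta_m^F(K)=O(\omega_m)$ satisfies $\delta_m(K)\to0$.*

(b) *Every class $K\subset L_p[0,1]$ with $b_m(K)=O(\omega_m)$ is compact.*

(c) $\liminf_{m\to\infty}m^{\kappa}\omega_m=0$.

## 3 Compact classes and finite configurations

A quantitative form of the phenomenon persists for compact classes, in every infinite-dimensional space.

**Corollary 1.** *Let $X$ be an infinite-dimensional Banach space, let $F$ be given, and let $0<\eta_m\le1/2$ with $\eta_m\to0$. There is a compact class $K\subset X$ such that $s_m(K)+\delta^F_m(K)\le Cm^{-1/2}$ for all $m$, whereas $\delta_m(K)\ge\eta_m$ for infinitely many $m$. If $X=\ell_2$, the last inequality can be achieved for all $m$.*

Secondly, two classes with almost the same configurations of $n$ points can have entirely different widths, already for $m$ much smaller than $n$.

**Corollary 2.** *Let $n\in\mathbb N$ and $\varepsilon>0$. There are classes $K'\subset K\subset B_2$ such that the Gram matrix of any $n$ vectors of $K$ agrees, up to $\varepsilon$ in each entry, with that of some $n$ vectors of $K'$, and*

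$$\delta_m(K)=1,\qquad\delta_m(K')\le C\,m^{-1/2},\qquad m\in\mathbb N.$$

## 4 Proofs

### 4.1 Some tools. Proofs of Lemmas 1 and 2

For the standard facts from Banach space theory we refer to [1]. Three tools will be used repeatedly.

*Selections.* Suppose that to each point $z$ of a compact metric space there is assigned a nonempty convex set $K_z\subset X$, and that $\{z:f\in K_z\}$ is open for every $f$. A partition of unity gives a continuous map with $f(z)\in K_z$. If $z\in\mathbb S^m$ and $K_{-z}=-K_z$, then $(f(z)-f(-z))/2$ is an odd selection.

*Maurey's lemma* [13]. Let $1<p<\infty$. There is a nondecreasing sequence $(n_k)_k$, depending only on $p$, with the following property. Every point of the closed absolutely convex hull of a subset of $B_p$ is within $1/k$ of an absolutely convex combination of at most $n_k$ elements of that subset.

*Soft thresholding.* We put $(\tau_\lambda x)_i:=\operatorname{sgn}(x_i)(|x_i|-\lambda)_+$. The use of continuous thresholding for the widths (1) goes back to [5].

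**Proof of Lemma 1.** Coordinate subspaces show that $b_m\ge(m+1)^{-1/p'}$. For $x\in B_1$ the vector $\tau_{1/k}x$ has at most $k$ nonzero entries, and $\|x-\tau_{1/k}x\|_p\le k^{-1/p'}$.

For finitely supported $x$ put $\Lambda x:=\sum_iw_ix_i\,(1,i^{-1},\dots,i^{-2k+1})\in\mathbb R^{2k}$. Let $x$ have at most $2k$ nonzero entries, one of them $x_i$. We pair $\Lambda x$ with the coefficients of the polynomial $\prod_{l\ne i,\,x_l\ne0}(t-1/l)$ and obtain

$$w_i|x_i|\le4^k\,(i(i+1))^{2k}\,|\Lambda x|.$$

For sufficiently large weights $w_i$ this gives $\|x\|_1\le|\Lambda x|$. So $\Lambda$ has a Lipschitz inverse on the image of the $k$-sparse vectors. This inverse extends to the closure, and then continuously to $\mathbb R^{2k}$ by Dugundji's theorem. The encoder $\Lambda\tau_{1/k}$ is continuous, because locally it involves only finitely many coordinates. Hence $\delta_{2k}\le k^{-1/p'}$, and (4) completes the proof. ∎

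**Proof of Lemma 2.** Choose an $\varepsilon$-separated sequence in $K$. If a subsequence is equivalent to the basis of $\ell_1$, then $\inf_mb_m(K)>0$. Otherwise Rosenthal's theorem gives a weakly Cauchy subsequence. Its halved differences form a weakly null sequence $(f_i)_i$ in $K$ with $\|f_i\|\ge\varepsilon/2$.

Spreading models of such sequences are $2$-unconditional, see [2]. Thus, for each $m$, some $m+1$ of the $f_i$ are $3$-unconditional. For these the cotype inequality yields

$$\Big\|\sum a_if_i\Big\|\ge c\,\|a\|_q\ge c\,(m+1)^{-1+1/q}\,\|a\|_1 .$$

Since $K$ contains their absolutely convex hull, the claim follows. ∎

### 4.2 Symmetric powers

The symmetric power $SP^r(Y)$ of a metric space $Y$ consists of the unordered $r$-tuples in $Y$, repetitions being allowed. Two tuples are close if their points can be matched at small distance. A continuous operation $Y\times Y'\to Y''$, applied to all pairs of points, induces a continuous map $SP^r(Y)\times SP^{r'}(Y')\to SP^{rr'}(Y'')$.

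The Borsuk-Ulam theorem holds for maps with an odd number of values. This is an instance of the transfer for ramified coverings [15], and we include the short argument.

**Lemma 3.** *Let $r$ be odd and let $\Psi:\mathbb S^m\to SP^r(\mathbb R^m)$ be continuous, with $\Psi(-z)=-\Psi(z)$. Then $0\in\Psi(z)$ for some $z$.*

**Proof.** Otherwise we may assume that all points of $\Psi(z)$ lie in $\mathbb S^{m-1}$. Let $Y:=(\mathbb S^m\times\mathbb S^{m-1})/\pm$, let $\pi:Y\to\mathbb RP^m$ be the projection, and let $w$ generate $H^1(\mathbb RP^m;\mathbb F_2)$. The double cover of $Y$ is induced from $\mathbb RP^{m-1}$ as well as from $\mathbb RP^m$. Hence $\pi^*w^m=0$.

Represent $w^m$ by a map $\zeta$ into an Eilenberg-MacLane space $K(\mathbb F_2,m)$, chosen to be a topological abelian group. Then $\zeta\circ\pi$ is homotopic to zero. For $[z]\in\mathbb RP^m$ we sum this homotopy over the $r$ points $[z,y]$, $y\in\Psi(z)$. The result is a homotopy from $r\zeta$ to zero. But $r\zeta$ represents $rw^m=w^m\neq0$. ∎

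The next lemma is a finite version of a known phenomenon in dimension theory: a compact space can have large cohomological dimension modulo $3$ and cohomological dimension one modulo $2$. The idea goes back to Pontryagin's surfaces. For higher dimensions, and for the related Edwards-Walsh modifications of complexes, see Dranishnikov [8].

**Lemma 4.** *Let $P$ be a complex of dimension at most $N$, let $\alpha\in H_N(P;\mathbb F_3)$, and put $r=3^N$. There are a complex $P'$ of dimension at most $N$ and continuous maps*

$$g:P'\to P,\qquad\gamma:P'\to SP^r(P^{(1)})$$

*such that $\alpha\in g_*H_N(P';\mathbb F_3)$, and such that, for each $x\in P'$, the point $g(x)$ and all points of $\gamma(x)$ lie in one simplex of $P$.*

**Proof.** *Step 1.* Let $\Gamma$ be a finite connected graph. We claim that the map $SP^n(\Gamma)\to SP^{3n}(\Gamma)$ which repeats each point three times is zero in reduced homology with coefficients in $\mathbb F_3$.

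By the Dold-Thom theorem [7], $\pi_i(SP^\infty(\Gamma))=\widetilde H_i(\Gamma;\mathbb Z)$. So $SP^\infty(\Gamma)$ is homotopy equivalent to a torus, or to a point. Tripling acts on its fundamental group as multiplication by $3$, and therefore on its $q$-th homology as multiplication by $3^q$. By Steenrod's theorem, see [6], the inclusion $SP^{3n}(\Gamma)\to SP^\infty(\Gamma)$ is injective in homology with any coefficients. The claim follows.

*Step 2.* For a simplex $\sigma$ of $P$ and $0\le q\le N$, let $V_q(\sigma)\subset SP^r(\sigma^{(1)})$ consist of the tuples all of whose multiplicities are divisible by $3^{N-q}$. This is a copy of $SP^{3^q}(\sigma^{(1)})$, and the inclusion $V_{q-1}(\sigma)\subset V_q(\sigma)$ is the tripling map.

To each oriented $q$-simplex $\sigma$ we assign a singular $\mathbb F_3$-chain $c(\sigma)$ in $V_q(\sigma)$ with $\partial c(\sigma)=c(\partial\sigma)$. For a vertex we take the vertex repeated $r$ times. For $q\ge1$ the reduced cycle $c(\partial\sigma)$ lies in $V_{q-1}(\sigma)$, so it bounds in $V_q(\sigma)$ by Step 1.

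Let $V:=\bigcup_\sigma V_N(\sigma)$, and let $\beta:V\to P$ send a tuple to its barycentre. The chain $\beta_\#c(\sigma)$ lies in $\sigma$. By the acyclic carrier theorem, $\beta_\#c$ induces the identity in homology. Hence $\alpha$ is the image of a singular $N$-cycle in $V$. Gluing its simplices and subdividing, we obtain a complex $P'$ of dimension at most $N$ and a map $\gamma:P'\to V$ which carries this cycle. Put $g:=\beta\circ\gamma$. ∎

### 4.3 Construction of the class

Fix $p$ and $F$, and put

$$W(k):=n_k\,\max\big\{11k+1,\ (1+2k)^{F(22k+21)}\big\},\qquad k\in\mathbb N. \tag{7}$$

This function is nondecreasing.

For $N=1,2,\dots$ in turn, we put $L=L_N:=\lceil(N+1)^p\rceil$ and construct complexes of dimension at most $N$ and maps

$$P_1\xleftarrow{\ g_1\ }P_2\xleftarrow{\ g_2\ }\cdots\xleftarrow{\ g_{L-1}\ }P_L .$$

The dependence on $N$ will mostly be suppressed. The pairs $(N,j)$ are called *levels*. We number the vertices of all these complexes consecutively, in the order of construction, and identify them with the coordinates of $\ell_p$. Let $D_j=D_{N,j}$ be the last number used for $P_j$.

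With the barycentric coordinates $\lambda_v$ on $P_j$ we define

$$\varphi_j(y):=L^{-1/p}\sum_v\lambda_v(y)^{1/p}\,e_v,\qquad\Xi_1:=\varphi_1,\qquad\Xi_{j+1}:=\Xi_j\circ g_j+\varphi_{j+1}.$$

At most $N+1$ barycentric coordinates are nonzero. Thus

$$\|\varphi_j(y)\|_p^p=1/L,\qquad\|\varphi_j(y)\|_1\le1. \tag{8}$$

For $P_1$ we take a triangulation of $\mathbb S^N$ whose simplices have diameter less than $1/(2N)$ on the sphere. Let $\alpha_1$ be its fundamental class modulo $3$. Suppose that $P_j$ and $\alpha_j$ are constructed and $j<L$. Choose $\varepsilon_j>0$ and a retraction $\rho_j$ of the $\varepsilon_j$-neighbourhood of $P_j$ onto $P_j$ such that

$$\|\Xi_j(\rho_j(y'))-\Xi_j(y)\|_1\le1/L\qquad\text{if } y\in P_j,\ |y'-y|<\varepsilon_j . \tag{9}$$

Lemma 4 gives $P_{j+1}$, $g_j$, $\gamma_j$ and a homology class $\alpha_{j+1}$ which is mapped to $\alpha_j$. Before numbering its vertices, we subdivide $P_{j+1}$ so finely that

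$$\operatorname{diam}g_j(\sigma)<\frac{\varepsilon_j}{2W(D_j)}\qquad\text{for all simplices }\sigma\text{ of }P_{j+1}. \tag{10}$$

Put $A_N:=P_L$, and let $\pi_j:A_N\to P_j$ be the composite maps. For $u\in A_N$ we write $\varphi_j(u)$ and $\Xi_j(u)$ for the values at $\pi_ju$, and we put $\Xi_j:=0$ for $j\le0$. Let $A$ be the disjoint union of the $A_N$. The *atoms* are the unit vectors $x_u:=\Xi_L(u)$, and

$$K:=\overline{\operatorname{absconv}}\,\{x_u:\ u\in A\}\subset B_p .$$

For a finitely supported $\mu:A\to\mathbb R$ we write $T\mu:=\sum_u\mu(u)x_u$.

We record two consequences of the construction. By (8)-(10),

$$\|\Xi_j(y)-\Xi_j(y')\|_1\le2+1/L\qquad\text{if }y,y'\text{ lie in one simplex of }P_j. \tag{11}$$

Next, suppose that the supports of $\varphi_{j+1}(u)$ and $\varphi_{j+1}(v)$ meet. Then $\pi_{j+1}u$ and $\pi_{j+1}v$ lie in two simplices with a common vertex, so

$$|\pi_ju-\pi_jv|<\varepsilon_j/W(D_j). \tag{12}$$

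By (9), $\|\varphi_j(u)-\varphi_j(v)\|_1\le1/L<L^{-1/p}$. Hence the supports of $\varphi_j(u)$ and $\varphi_j(v)$ meet as well. Consequently there is an integer $G(u,v)\in[0,L]$ such that the supports of $\varphi_j(u)$ and $\varphi_j(v)$ meet exactly when $j\le G(u,v)$. For points of different $A_N$ we put $G(u,v):=0$.

### 4.4 The estimate from below

**Lemma 5.** *Let $m<N$ and let $a:A_N\to\mathbb R^m$ be continuous. Then some fibre of $a$ contains $N+1$ points whose atoms have pairwise disjoint supports.*

**Proof.** We identify $P_1$ with $\mathbb S^N$. The map $\pi_1:A_N\to\mathbb S^N$ sends $\alpha_L$ to $\alpha_1$, so it is not null-homotopic.

Let $A'$ be the space of connected components of fibres of $a$, with quotient map $\chi:A_N\to A'$. By the monotone-light factorization [18], $A'$ is compact and metrizable, and the induced map $A'\to\mathbb R^m$ has zero-dimensional fibres. Hence $\dim A'\le m<N$, and every map $A'\to\mathbb S^N$ is null-homotopic, see [11, Chapter VI].

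Assume that $\pi_1$ maps every component to a set of diameter less than $1$. A selection then gives a continuous $\psi:A'\to\mathbb R^{N+1}$ with $\langle\psi(\chi(u)),\pi_1u\rangle>0$ for all $u$. So $\pi_1$ is homotopic to $(\psi/|\psi|)\circ\chi$, a contradiction.

Thus the image of some component is a continuum of diameter at least $1$. It contains $N+1$ points with mutual distances at least $1/N$. By the choice of $P_1$, their preimages in the component satisfy $G(u,v)=0$. ∎

### 4.5 Multivalued $m$-term approximation

Fix $k\in\mathbb N$.

**Definition 1.** A *$k$-family* consists of a compact metric space $\Omega$, a finite set $A_0\subset A$, and functions $\mu_z,\theta_z:A_0\to\mathbb R$ depending continuously on $z\in\Omega$, such that for all $z$:

(i) $\|\mu_z\|_1\le1$;

(ii) $0\le\theta_z(u)\le L_N$ for $u\in A_0\cap A_N$, and $\theta_z(u)=L_N$ if $\mu_z(u)\ne0$;

(iii) $\theta_z(u)>0$ for at most $W(k)$ points $u$.

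The function $\theta_z$ allows atoms to enter and leave continuously. There is no bound on the size of $A_0$.

**Proposition 1.** *For every $k$-family there are a finite set $\mathcal D\subset\ell_p$, an odd number $n$ and a continuous map $\Psi:\Omega\to SP^n(\operatorname{span}\mathcal D)$ with the following properties.*

(i) *Every $y\in\Psi(z)$ is a linear combination of at most $11k$ elements of $\mathcal D$, and*

$$\|T\mu_z-y\|_p\le40\,k^{-1/p'}.$$

(ii) *If $\mu_{z'}=-\mu_z$ and $\theta_{z'}=\theta_z$, then $\Psi(z')=-\Psi(z)$.*

(iii) *If $\theta_z$ does not depend on $z$, one can take $n=1$.*

The clustering in the first step of the proof is the device behind Gromov's tree approximation of hyperbolic spaces [9]. It brings $T$ close to a summation operator on a tree, of the kind studied in [12].

**Proof.** Call a level *deep* if $D_{N,j}>k$. Let $R$ be the coordinate projection onto the deep levels. Then $\mathrm{id}-R$ involves at most $k$ coordinates, and every level following a deep level is deep.

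Only finitely many $A_N$ meet $A_0$, and we discard the others. By repeating points, we may assume that all maps $\gamma_j$ have the same number $r$ of values, a power of $3$. Let $\mathcal D$ consist of the vectors $e_v$ and $R\,\Xi_j(v)$, where $v$ runs through the vertices of the complexes $P_j$.

*Step 1. Clusters.* For $u,v\in A_0$ put

$$H_z(u,v):=\max\ \min\big\{\theta_z(u_0),\dots,\theta_z(u_s),\ G(u_0,u_1),\dots,G(u_{s-1},u_s)\big\}.$$

The maximum is taken over all chains $u=u_0,\dots,u_s=v$ in $A_0$, $s\ge0$. Chains of distinct points suffice. The function $H_z$ is symmetric and continuous in $z$, and

$$H_z(u,u)=\theta_z(u),\qquad H_z(u,w)\ge\min\{H_z(u,v),H_z(v,w)\}. \tag{13}$$

So for $t>0$ the relation $H_z(u,v)\ge t$ partitions $\{u:\theta_z(u)\ge t\}$ into *clusters of height $t$*. Each cluster lies in a single $A_N$, and in exactly one cluster of any smaller positive height.

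Let $j<L$ be deep and let $H_z(u,v)>j$. Then $u$ and $v$ are joined by a chain of at most $W(k)\le W(D_j)$ points along which $G\ge j+1$. By (12) and (9),

$$|\pi_ju-\pi_jv|<\varepsilon_j,\qquad\|\varphi_j(u)-\varphi_j(v)\|_1\le1/L. \tag{14}$$

*Step 2. Sparse vectors attached to clusters.* Let $j\in\mathbb Z$ and $\theta_z(u)\ge j+1$. We define an $r$-tuple $Z_j(z,u)$ of vectors. If $j\le1$, or if level $j-1$ is not deep, it consists of zeros. Otherwise put

$$\xi_j(z,u):=\rho_j\Big(\frac{\sum_vw_v\,\pi_jv}{\sum_vw_v}\Big)\in P_j,\qquad w_v:=\min\{1,(H_z(u,v)-j)_+\}.$$

Since $w_u=1$, it follows from (14) that this point is well defined and continuous in $z$. By (13), the weights depend on $u$ only through its cluster of height $j+1$. Let $\widetilde\Xi_{j-1}$ be the map on $P_{j-1}^{(1)}$ which agrees with $\Xi_{j-1}$ at the vertices and is affine on the edges. We put

$$Z_j(z,u):=R\,\widetilde\Xi_{j-1}\big(\gamma_{j-1}(\xi_j(z,u))\big).$$

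In both cases each $y\in Z_j(z,u)$ is a combination of at most two elements of $\mathcal D$. By (9), (11) and Lemma 4,

$$\|y-R\,\Xi_{j-1}(u)\|_1\le2+2/L\le3. \tag{15}$$

Now let $0\le t\le\theta_z(u)$, and write $t=j+2+s$ with $j\in\mathbb Z$ and $0\le s\le1$. We define the $r^2$-tuple

$$Z(z,u,t):=\big\{(1-s)y+sy':\quad y\in Z_j(z,u),\ y'\in Z_{j+1}(z,u)\big\}.$$

For integer $t$ the two possible formulas agree. Hence $Z(\cdot,u,\cdot)$ is uniformly continuous on the compact set $\{(z,t):0\le t\le\theta_z(u)\}$. It consists of zeros if $t\le2$, and it depends on $u$ only through its cluster of height $t$. Each $y\in Z(z,u,t)$ is a combination of at most four elements of $\mathcal D$. By (8) and (15),

$$\|y-R\,\Xi_{\lfloor t\rfloor-1}(u)\|_1\le5. \tag{16}$$

*Step 3. Replacing a measure by $k$ particles.* Let $\nu=\nu_z$ be the positive or the negative part of $\mu_z$. For a cluster $I$ of height $t$ put

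$$n(I,t):=\max\Big\{0,\ \Big\lfloor k\,\nu(I)-\frac t{1+t}\Big\rfloor\Big\}.$$

If $t<t'$, then $\sum_{I'\subset I}n(I',t')\le n(I,t)$, where the sum runs over the clusters of height $t'$. We place

$$n(I,t)-\lim_{t'\downarrow t}\sum_{I'\subset I}n(I',t')$$

particles at $(I,t)$. The clusters and the numbers $n(I,t)$ are piecewise constant and left continuous in $t$, with finitely many changes, and there are no clusters for large $t$. By telescoping,

$$\text{exactly } n(I,t)\text{ particles lie at pairs }(I',t')\text{ with }I'\subset I,\ t'\ge t. \tag{17}$$

There are at most $k$ particles. We add particles of height $0$ until there are exactly $k$. Write them as $(u_i,t_i)$, where $u_i$ belongs to the cluster of the particle and is arbitrary if $t_i=0$. We define the $r^{2k}$-tuple

$$\Psi^\nu(z):=\Big\{\frac1k\sum_{i=1}^ky_i:\quad y_i\in Z(z,u_i,t_i)\Big\}.$$

It depends neither on the choice of the $u_i$ nor on their order. Each of its points is a combination of at most $4k$ elements of $\mathcal D$.

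*Step 4. Continuity of $\Psi^\nu$.* Fix $z_0$ and $\eta\in(0,1)$. Only finitely many $t>0$ are values of $H_{z_0}$ or satisfy $k\nu_{z_0}(I)-t/(1+t)\in\mathbb Z$ for some $I\subset A_0$. Choose $0<h_1<h_2<\dots<h_s$ avoiding these values, with $h_1<\eta$, with gaps less than $\eta$, and with $h_s$ above all occurring heights.

For $z$ near $z_0$, the clusters of height $h_l$ and the numbers $n(I,h_l)$ are the same as for $z_0$. By (17) we can match the particles for $z$ with those for $z_0$ so that each pair $(u,t)$, $(u',t')$ is of one of two kinds. Either $t,t'<h_1$, and both particles contribute zeros. Or $t,t'\in[h_l,h_{l+1})$, and $u,u'$ lie in the same cluster of height $h_l$. In the second case consider

$$Z(z,u,t),\qquad Z(z,u,h_l)=Z(z,u',h_l),\qquad Z(z_0,u',t').$$

By uniform continuity these tuples are arbitrarily close, provided $\eta$ is small and $z$ is near $z_0$. This proves the continuity.

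*Step 5. The error.* We claim that

$$RT\nu-y\in9B_1+2k^{-1/p'}B_p\qquad\text{for all }y\in\Psi^\nu(z). \tag{18}$$

Put $y_0:=\frac1k\sum_iR\,\Xi_{\lfloor t_i\rfloor-1}(u_i)$. By (16), $\|y-y_0\|_1\le5$. We examine $RT\nu-y_0$ level by level.

*Substep 5.1.* The last levels $(N,L_N)$ do not occur in $y_0$. By (8), their total contribution has $\ell_1$-norm at most $1$. At a deep level $(N,j)$ with $j<L$ the component of $RT\nu-y_0$ is

$$\sum_{u\in A_N}\nu(u)\varphi_j(u)-\frac1k\sum_{u_i\in A_N,\ t_i\ge j+1}\varphi_j(u_i). \tag{19}$$

In each cluster $I\subset A_N$ of height $j+1$ with $\nu(I)>0$ we choose a point $u_I$ with $\nu(u_I)>0$. In (19) we replace all points of $I$ by $u_I$. By (14), (17) and $n(I,j+1)\le k\nu(I)$, this costs at most $2\nu(A_N)/L$ in $\ell_1$. The sum of these errors over all levels is at most $2$. What remains of (19) is

$$\sum_If(I,j+1)\,\varphi_j(u_I),\qquad\text{where }f(I,t):=\nu(I)-\frac{n(I,t)}k .$$

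Observe that

$$0\le f(I,t)\le\min\{\nu(I),2/k\}. \tag{20}$$

*Substep 5.2.* We group the clusters $I$ according to the cluster $J$ of height $j$ which contains them. By Definition 1(ii), $\sum_{I\subset J}\nu(I)=\nu(J)$. Hence (17) gives

$$\sum_{I\subset J}f(I,j+1)=f(J,j)+d(J,j),$$

where $k\,d(J,j)$ is the number of particles with $u_i\in J$ and $j\le t_i<j+1$. So the contribution of a cluster $J$ with $\nu(J)>0$ is

$$\big(f(J,j)+d(J,j)\big)\,v_{J,j},$$

where $v_{J,j}$ is a convex combination of the vectors $\varphi_j(u_I)$, $I\subset J$.

Each particle is counted in at most one number $d(J,j)$. By (8),

$$\Big\|\sum_{J,j}d(J,j)\,v_{J,j}\Big\|_1\le1 .$$

The vectors $v_{J,j}$ have pairwise disjoint supports. For different levels this is clear. At a fixed level, if $\nu(u),\nu(v)>0$ and the supports of $\varphi_j(u)$ and $\varphi_j(v)$ meet, then $H_z(u,v)\ge j$, so $u$ and $v$ belong to the same $J$. Therefore (8) and (20) yield

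$$\Big\|\sum_{J,j}f(J,j)\,v_{J,j}\Big\|_p^p\le\sum_N\frac1{L_N}\sum_{j<L_N}\Big(\frac2k\Big)^{p-1}\nu(A_N)\le\Big(\frac2k\Big)^{p-1}.$$

The contributions in $\ell_1$ add up to $5+1+2+1=9$, and (18) is proved.

*Step 6. A sparse correction.* Let $y$ run through the $r^{4k}$ differences of a point of $\Psi^{\mu^+}(z)$ and a point of $\Psi^{\mu^-}(z)$. By (18),

$$x:=RT\mu_z-y=x'+x'',\qquad\|x'\|_p\le4k^{-1/p'},\quad\|x''\|_1\le18 .$$

Each of $x'$ and $x''$ has at most $k$ entries of modulus larger than $18/k$. With $\lambda:=36/k$, the vector $\tau_\lambda x$ therefore has at most $2k$ nonzero entries. Moreover, $\min\{|x_i|,\lambda\}\le|x'_i|+\min\{|x_i''|,\lambda\}$, so

$$\|x-\tau_\lambda x\|_p\le4k^{-1/p'}+(18\,\lambda^{p-1})^{1/p}\le40\,k^{-1/p'} .$$

We let $\Psi(z)$ consist of the points

$$y+(\mathrm{id}-R)T\mu_z+\tau_\lambda(RT\mu_z-y).$$

Each uses at most $8k+k+2k$ elements of $\mathcal D$. The map $\Psi$ is continuous and $n=r^{4k}$ is odd. This proves (i).

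The clusters and the tuples $Z$ depend on $z$ only through $\theta_z$, and $\tau_\lambda$ is odd. This gives (ii). Finally, if $\theta_z$ is constant, then so are the clusters and the tuples $Z_j$. We keep one point of $Z_j$ for each cluster of height $j+1$ and repeat the argument with $r=1$. This gives (iii). ∎

### 4.6 Proof of Theorem 1

*Step 1. Proof of (i).* The zero method shows that $\delta_m(K)\le1$. Let $a,M$ be a method with error at most $1$, and let $N>m$. We apply Lemma 5 to $u\mapsto a(x_u)$ and find $N+1$ disjointly supported atoms with the same approximant $y$. Since $\|y\|_p\le2$, the restriction of $y$ to one of the supports has norm at most $2(N+1)^{-1/p}$. So the error is at least $1-2(N+1)^{-1/p}$. Let $N\to\infty$.

*Step 2. Proof of (ii).* Atoms from different $A_N$ have disjoint supports, which gives the estimate from below. For the estimate from above we may assume that $m\ge11$. After restriction to a great subsphere, we may assume that $m=11k$.

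Let $c:\mathbb S^m\to K$ be odd and continuous. Choose a symmetric triangulation of the sphere on whose simplices $c$ oscillates by at most $1/k$. By Maurey's lemma there is, for each vertex $w$, a function $\mu^w$ supported on at most $n_k$ points with

$$\|\mu^w\|_1\le1,\qquad\|c(w)-T\mu^w\|_p\le1/k,\qquad\mu^{-w}=-\mu^w.$$

Let $A_0$ be the union of the supports. Let $\lambda_w$ be the barycentric coordinates on the sphere, and put $\eta:=1/(2m+2)$. We define

$$\mu_z:=\frac{\sum_w(\lambda_w(z)-\eta)_+\,\mu^w}{\sum_w(\lambda_w(z)-\eta)_+},\qquad\theta_z(u):=L_N\min\Big\{1,\ \frac1\eta\max_{w:\,\mu^w(u)\ne0}\lambda_w(z)\Big\},\quad u\in A_0\cap A_N.$$

At most $m+1$ of the $\lambda_w(z)$ are nonzero, so the denominator is at least $1/2$. In view of (7), this is a $k$-family. The function $\mu_z$ is odd in $z$, the function $\theta_z$ is even, and $\|c(z)-T\mu_z\|_p\le2/k$.

Take $\Psi$ and $\mathcal D$ from Proposition 1. A generic linear map $\Lambda:\operatorname{span}\mathcal D\to\mathbb R^{11k}$ is injective on each of the finitely many subspaces spanned by at most $11k$ elements of $\mathcal D$. By Lemma 3 there are $z$ and $y\in\Psi(z)$ with $\Lambda y=0$. Then $y=0$, and so $\|c(z)\|_p\le42\,k^{-1/p'}$.

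*Step 3. Proof of (iii).* We may assume that $m\ge22$. Put $k:=\lfloor m/22\rfloor$. By the usual volume estimate, $K'$ is covered by at most $(1+2k)^{F(m)}$ open balls of radius $1/k$ with centres $Qf_i$, $f_i\in K$. We apply Maurey's lemma to each $f_i$ and collect the resulting points of $A$ in a set $A_0$. By (7), it has at most $W(k)$ elements.

Let $\Omega$ be the unit ball of $\ell_1(A_0)$. A partition of unity gives a continuous map $K'\ni f\mapsto\mu(f)\in\Omega$ with $\|f-QT\mu(f)\|_X\le2/k$. We regard $\Omega$ as a $k$-family, with $\mu_z=z$ and $\theta_z=L_N$ on $A_0\cap A_N$. Proposition 1(iii) provides a single-valued $\Psi$.

A generic linear map $\Lambda:\operatorname{span}\mathcal D\to\mathbb R^{22k}$ is injective on all spans of at most $22k$ elements of $\mathcal D$, and hence on the compact set $\Psi(\Omega)$. By Tietze's theorem, its inverse on $\Lambda\Psi(\Omega)$ extends to a continuous map $M:\mathbb R^{22k}\to\operatorname{span}\mathcal D$. The encoder $f\mapsto\Lambda\Psi(\mu(f))$ and the decoder $QM$ have error at most $42\,k^{-1/p'}$. ∎

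### 4.7 Proof of Theorem 2

Put $F_0(m):=(1+2m)^{F(m)}$ and $F_1(n):=F_0(4(n+1)^2)$. Let $K$ be the class constructed above for $p=2$ and $F_1$. Define the contraction

$$U:\ell_2\to C_0(A),\qquad(Uh)(u):=\langle h,x_u\rangle .$$

Then $\|Uh\|_\infty=\sup_{g\in K}\langle h,g\rangle$. The space $C_0(A)$ is separable, so we may regard it as a subspace of $C[0,1]$. We put

$$K_1:=U(K),\qquad K_2:=U(B_2).$$

Both sets are weakly compact, hence closed. The second is the unit ball of the Hilbert space $U(\ell_2)$ with the quotient norm.

*Step 1. Estimates from below.* Disjointly supported atoms satisfy $\|Ux_u-Ux_v\|_\infty\ge1$. So Lemma 5 gives $\delta_m(K_1)\ge1/2$. For $m+1$ such atoms we have $\|U\sum a_ix_{u_i}\|_\infty\ge\|a\|_\infty$. Hence $b_m(K_1)\ge(m+1)^{-1}$ and $b_m(K_2)\ge(m+1)^{-1/2}$.

*Step 2. Odd spheres.* Let $c:\mathbb S^m\to K_2$ be odd and continuous, with $\min_z\|c(z)\|_\infty>\rho>0$. A first selection gives an odd continuous $f:\mathbb S^m\to B_2$ with $Uf$ so close to $c$ that $\|Uf(z)\|_\infty>\rho$. A second one gives an odd continuous $g:\mathbb S^m\to K$ with $\langle f(z),g(z)\rangle>\rho$. Thus $\|g(z)\|_2>\rho$, and $s_m(K_2)\le s_m(K)$.

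If $c$ takes its values in $K_1$, we can choose $f$ with values in $K$. Then $(f+g)/2$ is an odd map into $K$, and

$$\|(f(z)+g(z))/2\|_2^2\ge\langle f(z),g(z)\rangle>\rho .$$

Thus $s_m(K_1)\le s_m(K)^2\le C/m$.

*Step 3. Restrictions of $U$.* We adapt an argument from the duality theory of entropy numbers [16]. Let $E\subset\ell_2$ with $\dim E\le F_1(n)$. Denote by $B_E$ its unit ball and by $K_E$ the orthogonal projection of $K$ onto $E$. Let $\Delta_l$ be the infimum of $\sup_{h\in B_E}\|Uh-M(a(h))\|_\infty$ over all continuous $a:B_E\to\mathbb R^l$ and $M$. We claim that

$$\Delta_{2l}^2\le\delta_l(K_E)\,\Delta_l . \tag{21}$$

Let $\alpha>\delta_l(K_E)$, $\beta>\Delta_l$ and $t>0$. Let $\Pi$ be the metric projection onto $tK_E$. For $h\in B_E$ its variational inequality gives

$$t\,\|U(h-\Pi h)\|_\infty\le\langle h-\Pi h,\Pi h\rangle\le1/4 .$$

With $l$ continuous parameters we approximate $\Pi h$ within $t\alpha$ by an element of $E$. The remainder depends continuously on $h$ and lies in $t\alpha B_E$. With $l$ further parameters we approximate its image under $U$ within $t\alpha\beta$. The total error is at most $1/(4t)+t\alpha\beta$, and minimizing over $t$ proves (21).

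By Theorem 1(iii), $\delta_l(K_E)\le C_0\,l^{-1/2}$ for all $l\ge n$, where $C_0\ge1$ is absolute. So the numbers $a_i:=(2^in)^{1/2}\Delta_{2^in}$ satisfy $a_0\le\sqrt n$ and $a_{i+1}^2\le2C_0a_i$. It follows that $a_i\le2C_0\,n^{2^{-i-1}}$, which is at most $4C_0$ if $2^i\ge n$. Therefore

$$\Delta_l\le C\,l^{-1/2},\qquad l\ge2n^2. \tag{22}$$

*Step 4. Sections.* Let $m\ge4$, $n:=\lfloor\sqrt m/2\rfloor$ and $l:=\lfloor m/2\rfloor$. Then $l\ge2n^2$ and $F_0(m)\le F_1(n)$. Let $K'$ be a section of $K_2$ of dimension at most $F(m)$. It is covered by at most $F_0(m)$ open balls of radius $1/m$ with centres $Uf_i$, $f_i\in B_2$. Put $E:=\operatorname{span}\{f_i\}$.

A partition of unity gives a continuous map $K'\to B_E$ which is a right inverse of $U$ up to an error $1/m$. By (22),

$$\delta_m(K')\le1/m+\Delta_l\le Cm^{-1/2}.$$

For a section of $K_1$ we take $f_i\in K$, so that this map has its values in $K\cap E$. We spend $l$ parameters on $K\cap E$, with approximants in $E$, and $l$ parameters on the image of the remainder. This gives

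$$\delta_m(K')\le1/m+\delta_l(K\cap E)\,\Delta_l\le C/m .$$

Together with (4), this proves (5) and (6). ∎

### 4.8 Proofs of Theorem 3 and Corollaries 1, 2

**Proof of Theorem 3.** The space $L_p$ has cotype $q:=\max(2,p)$, so (c) implies (b) by Lemma 2. Compact sets satisfy $\delta_m\to0$, so (b) implies (a) by (4).

Suppose that (c) fails. Then $m^{-\kappa}=O(\omega_m)$. If $p<\infty$, we embed the class of Theorem 1 for $\ell_q$ isometrically into $L_p[0,1]$. If $p=\infty$, we use $K_1$. The upper bounds for $s_m$ and $\delta_m^F$ persist. By Lemma 5, every continuous encoder identifies two points at distance at least $1$. Hence $\delta_m\ge1/2$ in the larger space too, and (a) fails. ∎

**Proof of Corollary 1.** Start with the class $K$ of Theorem 1 for $p=2$. Let $\Pi_N$ be the projection onto the finitely many coordinates of the levels $(N,j)$, $1\le j\le L_N$. Choose $2\le N_1<N_2<\dots$ with $\eta_{N_i-1}\le2^{-i-2}$. By Dvoretzky's theorem there are linear maps $J_i:\Pi_{N_i}\ell_2\to X$ with $\frac12\|h\|_2\le\|J_ih\|_X\le\|h\|_2$.

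The operator $Q:=\sum_{i\ge1}2^{-i}J_i\Pi_{N_i}$ is a compact contraction, so $Q(K)$ is a compact class. Theorem 1(iii) bounds $\delta_m^F(Q(K))$. An odd approximate lifting, obtained by selection, shows that $s_m(Q(K))\le s_m(K)$. Lemma 5 gives $\delta_{N_i-1}(Q(K))\ge2^{-i-2}$. For $X=\ell_2$ we use $Q:=\sum_{N\ge2}2\eta_{N-1}\Pi_N$ instead. ∎

**Proof of Corollary 2.** Put $d:=n\lceil2/\varepsilon\rceil^{n^2}$, and apply Theorem 1 with $p=2$ and $F(m)=m+d$. Divide $[-1,1]^{n\times n}$ into $\lceil2/\varepsilon\rceil^{n^2}$ cubes of side at most $\varepsilon$. For each cube which contains the Gram matrix of an $n$-tuple from $K$, choose one such tuple. Let $K'$ be the absolutely convex hull of the chosen vectors. It has dimension at most $d$, so Theorem 1(iii) applies for every $m$. ∎

## References

[1] F. Albiac, N.J. Kalton, *Topics in Banach space theory.* Springer, New York, 2006.

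[2] B. Beauzamy, J.-T. Lapresté, *Modèles étalés des espaces de Banach.* Hermann, Paris, 1984.

[3] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation. *Found. Comput. Math.* **22** (2022), 607–648.

[4] R.A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation. *Manuscripta Math.* **63** (1989), 469–478.

[5] R.A. DeVore, G. Kyriazis, D. Leviatan, V.M. Tikhomirov, Wavelet compression and nonlinear $n$-widths. *Adv. Comput. Math.* **1** (1993), 197–214.

[6] A. Dold, Decomposition theorems for $S(n)$-complexes. *Ann. of Math.* **75** (1962), 8–16.

[7] A. Dold, R. Thom, Quasifaserungen und unendliche symmetrische Produkte. *Ann. of Math.* **67** (1958), 239–281.

[8] A.N. Dranishnikov, Cohomological dimension theory of compact metric spaces. arXiv:math/0501523.

[9] M. Gromov, Hyperbolic groups, in *Essays in group theory*, pp. 75–263, Springer, New York, 1987.

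[10] M. Hansen, W. Sickel, Best $m$-term approximation and Lizorkin-Triebel spaces. Preprint 22, DFG-SPP 1324, 2009.

[11] W. Hurewicz, H. Wallman, *Dimension theory.* Princeton Univ. Press, Princeton, 1941.

[12] M. Lifshits, W. Linde, Compactness properties of weighted summation operators on trees. *Studia Math.* **202** (2011), 17–47.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–1981, Exp. 5, École Polytechnique, Palaiseau.

[14] J.W. Siegel, Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. arXiv:2402.04407, 2024.

[15] L. Smith, Transfer and ramified coverings. *Math. Proc. Cambridge Philos. Soc.* **93** (1983), 485–493.

[16] N. Tomczak-Jaegermann, Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. I Math.* **305** (1987), 299–301.

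[17] M. Ullrich, On bounds between all $s$-numbers and widths of convex sets. arXiv:2608.05024, 2026.

[18] G.T. Whyburn, *Analytic topology.* Amer. Math. Soc., New York, 1942.
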